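# A strict hierarchy of multi-row models

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare multi-row relaxations of a mixed-integer problem by the gap that a limited number of their cuts can close, without branching. For every fixed $k$, we construct problems with $k+1$ rows on which one $(k+1)$-row cut closes the whole gap, while a weakly exponential number of $k$-row cuts closes only a vanishing fraction of it. The $k$-row cuts may have any rank, come from any linear combinations of rows, and exploit all bounds and integrality constraints. More generally, over any fixed range of $k$, the gap closed by $k$-row cuts can follow any prescribed nondecreasing curve, up to a vanishing error. Our problems have bounded general integer variables and exponentially large data. We show that large numbers are necessary. If the integer variables have polynomial ranges and $k$ is fixed, a $k$-row cut that remains valid under an inverse-polynomial feasibility tolerance can be approximated by polynomially many one-row cuts, and by quasi-polynomially many split cuts.

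**Mathematics Subject Classification** 90C11 (Mixed integer programming)

## 1 Overview

Most general-purpose cutting planes are derived from a single row. Research on multi-row cuts rests on the hope that relaxations with more rows provide something that cuts from fewer rows cannot replace at a reasonable price. In this paper, we prove that this is true of every additional row.

Louveaux, Poirrier and Salvagnin [19] examined the question computationally, with five relaxations. The weakest is the intersection cut model
$$P_I=\{(x,s)\in\mathbb Z^k\times\mathbb R^n_+ : x=f+Rs\}.$$
Three others each restore one type of constraint: the bounds on basic variables ($P_{S\text{-free}}$), the upper bounds on nonbasic variables ($P_{IU}$), or the integrality of nonbasic variables ($P_{\text{lifting}}$). The fifth, $P_{\text{full}}$, restores all of them. On MIPLIB 3, rank-one cuts from $P_{\text{full}}$ closed 37% of the gap on average with three rows, and at most 39% with up to fifteen. One may wonder whether this tailing off reflects a general law. In particular, is there a number of rows beyond which any cut can be replaced, nearly without loss, by a moderate number of cuts from smaller models?

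We show that there is no such number (Theorem 1 and Corollary 1). In fact, no shape of the curve is excluded, apart from a decreasing one. We also show that for a fixed number of rows and small variable ranges, a superpolynomial advantage over one-row cuts requires cuts that are very sensitive to the data (Theorem 2).

Earlier comparisons between families of cuts are of three kinds.

Basu, Bonami, Cornuéjols and Margot [2] showed that two-row intersection cuts can be arbitrarily stronger than the split closure. Averkov, Basu and Paat [1] treated lattice-free sets in higher dimensions. Bodur et al. [4] and Dey, Iroume and Wang [11] studied aggregations of several rows. Such comparisons of first closures do not limit what repeated use of the weaker cuts can achieve.

Cook, Kannan and Schrijver [6] found a valid inequality of infinite split rank. Dash and Günlük [9] obtained the analogous separation between $t$-branch and $(t+1)$-branch split cuts. These results concern the exact derivation of an inequality. Since iterated split closures converge to the mixed-integer hull [10,21], infinite rank does not prevent the weaker cuts from closing almost all of the gap.

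Pudlák [22] used monotone real circuits to bound the length of cutting-plane proofs from below. His method was extended to split cuts by Dash [8] and to general branching by Gläser and Pfetsch [17]. The work closest to ours is that of Filmus, Hrubeš and Lauria [14]. They extend the method to arbitrary sound inferences from a bounded number of inequalities, and they separate such inferences from Chvátal–Gomory cuts. We borrow from them the idea of hiding a hard system behind integer slack variables and an aggregated equation. These lower bounds do not distinguish $k$ rows from $k+1$. Moreover, a single row of $P_{\text{full}}$ can already express any bounded system of equations in integer variables [5].

Our separation uses a geometric argument. We minimize $\|x\|_1$ for $x\in\mathbb Z^{k+1}$, under constraints that exclude $x=0$ for a reason that is hard to prove. The feasible values of $x$ nevertheless come very close to every ray from the origin, up to a few exceptional constraints. A $k$-row model leaves some direction of $\mathbb R^{k+1}$ uncontrolled, so it can hardly distinguish the origin from a feasible point far along that direction.

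Section 2 contains the definitions and the statements. The instances are built in Sect. 3, and their geometry is studied in Sect. 4. Sections 5 and 6 convert a sequence of cuts into a monotone circuit. Section 7 proves the simulation result.

## 2 Sequences of cuts

A *formulation* consists of linear equations (its rows), bounds on the variables, and the requirement that a subvector $z$ of the variables be integer.

**Definition 1** A *$k$-row model* is obtained by keeping all bounds and integrality constraints, and replacing the rows by $k$ real linear combinations of them. A *$k$-row cut* is a valid inequality for such a model. A *lattice cut of dimension $K$* is an inequality that holds at all points of the LP relaxation with $\Pi z\in\mathbb Z^K$, for some integer matrix $\Pi$ with $K$ rows.

The $k$-row cuts include all cuts from $P_{\text{full}}$ or $P_{\text{lifting}}$ built on $k$ rows of any tableau. The lattice cuts of dimension $K\ge2$ include Gomory mixed-integer cuts, crooked cross cuts, $K$-branch split cuts, and all cuts from $P_I$, $P_{S\text{-free}}$ and $P_{IU}$ with up to $K$ rows.

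In a *sequence* of cuts, each cut is appended to the formulation as a new row with a nonnegative continuous slack variable, and later cuts may use that row. The coefficients are unrestricted, and a cut need not separate the current LP optimum.

Our instances have the form
$$\min\Big\{\sum_i c_i(y_i^++y_i^-)\ :\ Az-y^++y^-=f,\ \ \underline z\le z\le\bar z,\ \ z\in\mathbb Z^n,\ \ y^\pm\ge0\Big\},\tag{1}$$
with $0<c_i\le 1$. This is the market split problem [7] with general integer variables.

**Theorem 1** *Fix $K\ge2$ and rational numbers $0=p_0\le p_1\le\dots\le p_K=1$. For every sufficiently large $\nu$, there is an explicit problem (1) with encoding length $O(\nu^{11})$, LP value $0$ and optimal value $1$, such that the following hold for every $k\in\{0,\dots,K\}$.*

(a) *At most $k$ cuts, each derived from at most $k$ original rows, raise the LP value to $p_k$.*

(b) *After any sequence of at most $2^{\nu^{1/4}}$ cuts, each a $k$-row cut or a lattice cut of dimension $K$, the LP value is at most $p_k+2^{-\nu}$.*

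*The number of rows of the problem is the sum of all $m$ with $p_m>p_{m-1}$.*

Taking $K=k+1$ and $p_k=0$ gives the hierarchy.

**Corollary 1** *For every fixed $k\ge1$ and all large $\nu$, there is a problem with $k+1$ rows and encoding length $O(\nu^{11})$ whose gap is closed by one $(k+1)$-row cut, while $2^{\nu^{1/4}}$ $k$-row cuts close at most a fraction $2^{-\nu}$ of it.*

For $k=1$, the problem is itself a two-row model $P_{\text{full}}$. Its optimal value follows from polynomially many facets of its hull, so by Theorem 1(b) these facets are not all crooked cross cuts. This answers a question raised in [19].

For the opposite direction, we say that a $k$-row cut has *tolerance* $\tau$ if it remains valid when each of the $k$ rows may be violated by $\tau$ times the largest absolute coefficient of an integer variable in that row.

**Theorem 2** *Consider a formulation with $n\ge2$ integer variables, with finite integer bounds $\underline z_j<\bar z_j$, and let $R=\sum_j(\bar z_j-\underline z_j)$. Take a $k$-row cut with tolerance $\tau\in(0,1]$, where $k\ge1$. Let $\alpha$ be its vector of coefficients on $z$, and suppose that its violation is at most $V\ge 0$ on the LP relaxation. For every integer $j\ge1$, the largest violation can be reduced to at most $\tau\|\alpha\|_\infty+2^{-j}V$*

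(a) *by a sequence of $j\,(R/\tau)^{O(k^2)}$ one-row cuts, and*

(b) *by a sequence of $j\,(R/\tau)^{O(k\log n)}$ split cuts.*

If (1) has $m$ rows and optimal value $v^*$, the inequality stating that the objective is at least $v^*-\tau m\max|A_{ij}|$ is an $m$-row cut with tolerance $\tau$. For fixed $m$ and polynomially bounded data, polynomially many one-row cuts therefore bring the LP value within any fixed distance of $v^*$. Thus Theorem 1 cannot hold with small numbers.

## 3 The instances

In Sects. 3–6, $K$ is fixed and $\nu$ is large in terms of $K$. Let $\kappa=\lfloor\frac18(\nu/\log_2\nu)^{2/3}\rfloor$ and $N=\binom\nu2$. We number the edges $e=ij$ of the complete graph on $\nu$ vertices from $1$ to $N$.

Let $\mathcal A$ be the set of binary vectors $a=(q,u)$, and $\mathcal B$ the set of binary vectors $b=(\chi,v)$, that satisfy respectively
$$\sum_i q_i\ge\kappa,\quad u_{ij}\ge q_i+q_j-1\qquad\text{and}\qquad\sum_{c=1}^{\kappa-1}\chi_{ic}\ge1,\quad \chi_{ic}+\chi_{jc}+v_{ij}\le2.\tag{2}$$
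Thus $u$ ranges over the graphs with a $\kappa$-clique, and $v$ over the $(\kappa-1)$-colorable graphs. Let $\mathcal W=\mathcal A\times\mathcal B$. An edge $e$ is a *conflict* of $w=(a,b)$ if $v_e-u_e<0$. Every $w\in\mathcal W$ has a conflict.

We set
$$B=N^2,\qquad Q=B^N,\qquad \varepsilon=Q^{-2},\qquad G=Q^{8K},\qquad T=G^{2NK^2}.$$
For $1\le m\le K$ and each edge $e$, define
$$\theta_e=(G^{-e},G^{-2e},\dots,G^{-me})+(B^{-e},0,\dots,0)\in\mathbb R^m .$$
Let $X_m$ be the set of all $\zeta=(w,x,x')\in\mathcal W\times\mathbb Z^m\times\mathbb Z^N$ with $\|x\|_\infty,\|x'\|_\infty\le T$ whose *phases* $\varphi_e:=\theta_e^Tx-x'_e$ satisfy
$$\varepsilon+u_e-v_e-1\ \le\ \varphi_e\ \le\ \tfrac12\qquad\text{for all }e.\tag{3}$$
Since $\|\theta_e\|_1\le\frac12$, the bound on $x'$ follows from the other conditions.

We next express $X_m$ with $m$ rows. Write (2) and (3) as inequalities $M_j\zeta\ge\beta_j$, $j\ge1$, with integer data. Let $U$ be an integer bound on all $|M_j\zeta-\beta_j|$ over the box of $\zeta$, and let $Z=2U+T+1$. *Block $m$* has the integer variables $\zeta$ with their bounds, integer variables $0\le\sigma_j\le U$, continuous variables $y^\pm\in\mathbb R^m_+$, and the rows
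$$x_1+\sum_{j\ge1}Z^j(M_j\zeta-\beta_j-\sigma_j)=y_1^+-y_1^-,\qquad x_i=y_i^+-y_i^-\quad(2\le i\le m).\tag{4}$$
Its objective is $\sum_i(y_i^++y_i^-)$.

**Proposition 1** *Block $m$ has LP value $0$ and optimal value $1$.*

*Proof* For the LP value, take $q_i=\frac12$, $u=0$, any $b\in\mathcal B$, $x=0$, $x'=0$, $\sigma=M\zeta-\beta$ and $y^\pm=0$.

For a solution of value $1$, take any $w\in\mathcal W$, $x=(1,0,\dots,0)$, $x'=0$ and $\sigma=M\zeta-\beta$. All phases then lie in $[\varepsilon,\frac12]$.

In a solution of value less than $1$, the integer left-hand sides of (4) vanish. Reducing the first one repeatedly modulo $Z$ gives $x_1=0$ and $\sigma=M\zeta-\beta$. Hence $\zeta\in X_m$ and $x=0$. The phases are then integers not exceeding $\frac12$. But (3) requires $\varphi_e\ge\varepsilon$ at a conflict, a contradiction. □

The problem of Theorem 1 consists of the blocks $m$ with $p_m>p_{m-1}$, on disjoint variables, with objective weights $p_m-p_{m-1}$. A block has $O(\nu^3)$ variables and $O(\nu^3)$ inequalities $M_j\zeta\ge\beta_j$, and $\log Z=O(\nu^4\log\nu)$. The encoding length is therefore $O(\nu^{11})$. The inequality $\sum_i(y_i^++y_i^-)\ge1$ is valid for the $m$ rows of block $m$. Adding it for all $m\le k$ proves Theorem 1(a).

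## 4 Integer points near a ray

We fix $m\le K$. A vector $\varphi\in\mathbb R^N$ is a *phase vector* of $x\in\mathbb Z^m$ if $\varphi_e-\theta_e^Tx\in\mathbb Z$ for all $e$. We start with two simple lemmas.

**Lemma 1** *For every linear subspace $\mathcal L\subseteq\mathbb R^n$, there are a set $J$ of $\dim\mathcal L$ coordinates and numbers $\mu_{ej}\in[-1,1]$ such that $\rho_e=\sum_{j\in J}\mu_{ej}\rho_j$ for all $\rho\in\mathcal L$ and all $e$.*

*Proof* Write a basis of $\mathcal L$ as the rows of a matrix. Let $J$ index a maximal minor of largest absolute value, and apply Cramer's rule. □

**Lemma 2** *For all $\psi\in\mathbb R^N$ and $\lambda\in\mathbb R^m$, there is $x\in\mathbb Z^m$ with a phase vector $\varphi$ such that*
$$\|x\|_1\le3Q,\qquad\lambda^Tx\le-\|\lambda\|_\infty,\qquad\|\varphi-\psi\|_\infty\le2/B.$$

*Proof* Let $X=\sum_e\lfloor B\{\psi_e\}\rfloor B^{e-1}$, where $\{\cdot\}$ is the fractional part. Then $0\le X<Q$, and $X/B^e$ is within $1/B$ of $\psi_e$ modulo $1$.

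Start from $(X,0,\dots,0)$ and add $\pm2Q$ to a coordinate $i$ with $|\lambda_i|=\|\lambda\|_\infty$, with the sign opposite to that of $\lambda_i$. The resulting $x$ satisfies $\|x\|_1\le 3Q$ and $\lambda^Tx\le-Q\|\lambda\|_\infty$. Modulo $1$, the number $\theta_e^Tx$ differs from $X/B^e$ by at most $3Q/G\le1/B$. □

The next proposition is the geometric core of the proof. The property resembles that of dense forests [23], but we also control the signs of almost all phases.

**Proposition 2** *For every $d\in\mathbb R^m$ with $\|d\|_\infty=1$, there are $r\ge0$, a set $J$ of fewer than $m$ edges, and $x\in\mathbb Z^m$ with a phase vector $\varphi$ such that*
$$\|x\|_\infty\le T,\qquad\|x-rd\|_\infty\le\varepsilon,\qquad\|\varphi\|_\infty\le5N\varepsilon,\qquad\varphi_e\ge\varepsilon\ \text{ for all }e\notin J.$$

*Proof* Let $\bar N=N+m$, $H=Q^5$, $\eta=G^{-NK^2-1}$ and
$$\omega=(\theta_1^Td,\dots,\theta_N^Td,\ d_1,\dots,d_m)\in\mathbb R^{\bar N}.$$
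Call $n=(n',n'')\in\mathbb Z^N\times\mathbb Z^m$ *resonant* if $\|n\|_\infty\le H$ and $|n^T\omega|<\eta$.

*Step 1: the parts $n'$ of the resonant vectors span a space of dimension less than $m$.* We use the degree argument of Gabizon and Raz [16]. Suppose that $m$ resonant vectors have linearly independent parts $n'$. Let $V$ be the $m\times m$ matrix whose rows are the corresponding vectors $Q(\sum_en'_e\theta_e+n'')$. Resonance gives $\|Vd\|_\infty<Q\eta$.

The entry $V_{ji}$ is the value at $Y=1/G$ of a polynomial $P_j(Y^i)+c_{ji}$. Here $P_1,\dots,P_m$ are linearly independent, have degree at most $N$, and have no constant term. The coefficients of each entry are integers whose absolute values sum to at most $(2N+1)QH\le Q^7$. As a polynomial in $Y$, the determinant therefore has degree at most $NK^2$, and integer coefficients of absolute value at most $m!\,Q^{7m}<G$.

This polynomial is nonzero. Indeed, after invertible row operations the $P_j$ have degrees $1\le e_1<\dots<e_m$, and entry $(j,i)$ has degree $ie_j$. By the rearrangement inequality, the diagonal then gives the unique term of highest degree in the determinant.

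Since $G$ does not divide the leading coefficient, $1/G$ is not a root. Hence $|\det V|\ge G^{-NK^2}$. On the other hand, replacing a column $i$ with $|d_i|=1$ by $Vd$ shows that
$$|\det V|\le m!\,Q^{7(m-1)}Q\eta<G\eta=G^{-NK^2},$$
a contradiction.

*Step 2: a target.* Apply Lemma 1 to the space of Step 1, obtaining $J$. Set $\psi_e=3\varepsilon$ for $e\notin J$ and $\psi_j=-3\varepsilon\sum_{e\notin J}\mu_{ej}$ for $j\in J$, and append $m$ zeros. Then $\psi\in\mathbb R^{\bar N}$ satisfies $\|\psi\|_\infty\le3N\varepsilon$, and $n^T\psi=0$ for every resonant $n$.

*Step 3: reaching the target.* We follow the classical trigonometric proof of Kronecker's theorem. The function $\Phi(\xi)=\prod_{i=1}^{\bar N}\cos^{2H}(\pi\xi_i)$ has nonnegative Fourier coefficients $\hat\Phi(n)$, which sum to $1$ and vanish for $\|n\|_\infty>H$. Moreover, $\hat\Phi(0)\ge(2H+1)^{-\bar N}\ge2Q^{-6\bar N}$. With $r_0=Q^{3\bar N}/\eta$,
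$$\int_{-r_0}^{r_0}\Phi(r\omega-\psi)\,\frac{r_0-|r|}{r_0^2}\,dr=\sum_n\hat\Phi(n)\,e^{-2\pi\mathrm i\,n^T\psi}\left(\frac{\sin(\pi r_0n^T\omega)}{\pi r_0n^T\omega}\right)^2 .$$
The resonant terms, which include $n=0$, are nonnegative. The other terms have total modulus at most $(r_0\eta)^{-2}=Q^{-6\bar N}$. So some $r_1\in[-r_0,r_0]$ satisfies $\Phi(r_1\omega-\psi)\ge Q^{-6\bar N}$.

If a coordinate of $\xi$ is farther than $\varepsilon/2$ from $\mathbb Z$, then
$$\Phi(\xi)\le(1-\varepsilon^2)^H\le e^{-Q}<Q^{-6\bar N}.$$
Thus every coordinate of $r_1\omega-\psi$ is within $\varepsilon/2$ of $\mathbb Z$. By Dirichlet's approximation theorem, the same holds for $jr_0\omega$ for some integer $1\le j\le(2/\varepsilon)^{\bar N}$. Let $r=r_1+jr_0$. Then $0\le r\le Q^{6\bar N}/\eta\le T-1$, and every coordinate of $r\omega-\psi$ is within $\varepsilon$ of $\mathbb Z$.

The last $m$ coordinates give $x\in\mathbb Z^m$ with $\|x-rd\|_\infty\le\varepsilon$. Since $\|\theta_e\|_1\le1$, the first $N$ give a phase vector of $x$ with $|\varphi_e-\psi_e|\le2\varepsilon$ for all $e$. □

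## 5 From cuts to inequalities on graphs

We fix $k$ and a sequence of $S\le2^{\nu^{1/4}}$ cuts as in Theorem 1(b). Call block $m$ *large* if $m>k$. We may assume that there is a large block, since otherwise $p_k=1$.

We restrict attention to the following points.

- Each block that is not large is fixed at an optimal solution.
- All large blocks use the same vector $w$.
- In each large block, $x'_e=\theta_e^Tx-\varphi_e$, $\sigma=M\zeta-\beta$ and $y^\pm=(t\pm x)/2$.
- Each cut slack takes the value given by its row.

From now on, $\varphi$, $x$ and $t$ denote the concatenations over the large blocks. The resulting point is an affine function of $(w,\varphi,x,t)$, and it satisfies all rows identically. Any linear inequality thus takes the form $g\ge0$, with
$$g=c(w)+\rho^T\varphi+\lambda^Tx+\gamma^Tt\qquad\text{and } c \text{ affine}.$$

We call $(w,\varphi,x)$ *feasible* if it gives a point of $X_m$ in every large block. It then yields a solution of the problem whenever $t\ge|x|$. We call $g$ *valid* if it is nonnegative at all these solutions. All cuts are valid, and validity implies $\gamma\ge0$.

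We first show that a valid function cannot be steep in $\varphi$ or $x$ without being large at $\varphi=0$, $x=0$.

**Lemma 3** *Let $D=K+2$, and let $\mathcal G$ be a linear space of affine functions with $\dim\mathcal G\le D$. There is a set $J$ of at most $D$ edges such that every valid $g\in\mathcal G$ and every $w\in\mathcal W$ without a conflict in $J$ satisfy*
$$\frac{\|\rho\|_\infty}{8D}+\|\lambda\|_\infty\le c(w)+3Q\|\gamma\|_1 .$$

*Proof* Apply Lemma 1 to the vectors $\rho$ of the members of $\mathcal G$. Let $J$ consist of the edges of the selected coordinates. If $\rho\ne0$, some selected coordinate $i$ has $|\rho_i|\ge\|\rho\|_\infty/D$, and we set $\psi_i=-\frac14\operatorname{sign}\rho_i$. Set all other coordinates of $\psi$ to $3/B$.

Apply Lemma 2 in each large block. The resulting $(w,\varphi,x)$ is feasible. Indeed, coordinate $i$ satisfies $|\varphi_i|\le\frac12$ and does not belong to a conflict, and all other phases lie in $[1/B,5/B]$. Moreover, $\lambda^Tx\le-\|\lambda\|_\infty$ and
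$$\rho^T\varphi\le\Big(-\frac1{4D}+\frac{5KN}B\Big)\|\rho\|_\infty\le-\frac{\|\rho\|_\infty}{8D}.$$
The claim follows from validity at $t=|x|$. □

Let $\delta=6N^3/Q$. For an affine function $g$ and $j\ge0$, define a function on $\mathcal W$ by
$$g[j](w)=g(w,0,0,j\delta\mathbf 1).$$
We call $(w,0,0,j\delta\mathbf 1)$ a *test point*. If $g_j\ge0$ is the $j$th cut, we let $\ell_j=g_j[j]$.

A function on $\mathcal A\times\mathcal B$ is *separable* if it is the sum of a function of $a$ and a function of $b$. It is *$j$-available* if it is separable and is bounded below by a nonnegative combination of $\ell_1,\dots,\ell_j$ and the functions $v_e-u_e$.

**Lemma 4** *If $g\ge0$ is a nonnegative combination of bounds and of the first $j$ cuts, then $g[j]$ is $j$-available.*

*Proof* For $i\le j$, we have $g_i[j]\ge\ell_i$ because $\gamma\ge0$. The only original bounds that can fail at a test point are the bounds $\sigma\ge0$ belonging to the left inequalities of (3). Such a variable equals a positive multiple of $v_e-u_e+1-\varepsilon$, which exceeds $v_e-u_e$. □

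**Proposition 3** *For every $1\le j\le S$, there is a list of at most $F:=(S+3K^2)^K$ functions with the following properties. They are $(j-1)$-available, they span a space of dimension at most $3K^2$, and $\ell_j(w)\ge0$ at every $w\in\mathcal W$ at which they are all nonnegative.*

*Proof* Write $g=g_j$.

*Case 1: a $k$-row cut.* Let $s$ collect the variables $y^\pm$ of the large blocks and the earlier cut slacks. It has at most $S+2K^2$ components. After substituting for all other variables, the $k$ rows and the cut read
$$h(w,\varphi,x)+Cs=0\qquad\text{and}\qquad h_0(w,\varphi,x)+\alpha^Ts\ge0,$$
where $h_0$ and $h=(h_1,\dots,h_k)$ are affine.

For feasible $(w,\varphi,x)$, the linear program $\min\{\alpha^Ts:Cs=-h,\ s\ge0\}$ is feasible, and its value is at least $-h_0$. By duality, some $\mu\in\mathbb R^k$ satisfies $\alpha+C^T\mu\ge0$ and $h_0+\mu^Th\ge0$. It suffices to use one point from each minimal face of $\{\mu:\alpha+C^T\mu\ge0\}$. These points form a set $\mathcal M$ of size at most $(S+2K^2)^k$.

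For $\mu\in\mathcal M$, let $g^\mu=(\alpha+C^T\mu)^Ts$, viewed as a function of $(w,\varphi,x,t)$. It is a nonnegative combination of bounds and earlier cuts, so it is valid. Since the rows hold identically,
$$g-g^\mu=h_0+\mu^Th .\tag{5}$$
In particular, $g$ and $g^\mu$ have the same vector $\gamma$. At every feasible $(w,\varphi,x)$, the function (5) is nonnegative for some $\mu\in\mathcal M$.

We now use that each large block has $m>k$. In its space $\mathbb R^m$, choose $d$ with $\|d\|_\infty=1$, orthogonal to the $x$-coefficients of $h_1,\dots,h_k$. Choose its sign so that its product with the $x$-coefficients of $h_0$ is nonpositive. Apply Proposition 2 in each large block. This gives concatenated vectors $\varphi^*$ and $x^*$, and a concatenated error $\xi$ formed from the vectors $x-rd$.

Let $J$ be the union of the exceptional sets from Proposition 2 and the set given by Lemma 3 for $\mathcal G=\operatorname{span}(g,h_0,\dots,h_k)$. Then $|J|\le K^2+K+2$. Our list consists of
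$$g^\mu[j-1]\quad(\mu\in\mathcal M)\qquad\text{and}\qquad v_e-u_e\quad(e\in J).$$
Its length and dimension are as claimed, and its members are $(j-1)$-available by Lemma 4.

Suppose that they are all nonnegative at $w$. Then $w$ has no conflict in $J$, so $(w,\varphi^*,x^*)$ is feasible. Take $\mu$ for which (5) is nonnegative at this point. By the choice of the directions $d$, replacing $x^*$ by $\xi$ does not decrease (5). Hence
$$c(w)+\rho^T\varphi^*+\lambda^T\xi\ \ge\ c^\mu(w)+(\rho^\mu)^T\varphi^*+(\lambda^\mu)^T\xi .\tag{6}$$
Let $\Gamma=\|\gamma\|_1$ and $\varepsilon'=N^3\varepsilon$. Proposition 2 and Lemma 3 give
$$|\rho^T\varphi^*+\lambda^T\xi|\le5KN^2\varepsilon\|\rho\|_\infty+K^2\varepsilon\|\lambda\|_\infty\le\varepsilon'\big(c(w)+3Q\Gamma\big),$$
and the same estimate holds for $g^\mu$. As $6Q\varepsilon'=\delta$, inequality (6) implies
$$(1+\varepsilon')\,c(w)\ge(1-\varepsilon')\,c^\mu(w)-\delta\Gamma .$$
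By assumption $c^\mu(w)\ge-(j-1)\delta\Gamma$. Therefore $c(w)\ge-j\delta\Gamma$, that is, $\ell_j(w)\ge0$.

*Case 2: a lattice cut.* At a test point, $z$ is integer. Let $\Xi$ be the set of integer points of a box containing all values of $\Pi z$ at test points. For $\xi\in\Xi$, the current LP relaxation has no point with $\Pi z=\xi$ and $g<0$. By Motzkin's transposition theorem, modulo the rows,
$$g^\xi+\mu_\xi^T(\Pi z-\xi)=\alpha_\xi\, g-\beta_\xi .$$
Here $g^\xi$ is a nonnegative combination of bounds and earlier cuts, and $\alpha_\xi,\beta_\xi\ge0$ are not both zero.

The box and the convex sets $\{\xi':\mu_\xi^T(\xi'-\xi)<0\}$, $\xi\in\Xi$, have no common integer point. Doignon's theorem [13] states that any finite family of convex sets in $\mathbb R^K$ with this property has a subfamily of at most $2^K$ sets with the same property. We can thus select at most $2^K$ values of $\xi$ so that every test point satisfies $\mu_\xi^T(\Pi z-\xi)\ge0$ for one of them. If $g<0$ at that point, then $g^\xi<0$ there.

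Our list consists of the selected functions $g^\xi[j-1]$. They span a space of dimension at most $K+2$, and they suffice because $\ell_j\ge g[j-1]$. □

## 6 Towards a monotone circuit

A *monotone real circuit* has the $N$ edge indicators of a graph as inputs. Each of its gates computes an arbitrary nondecreasing real function of two earlier values.

**Proposition 4** (Pudlák [22]; see also [17, Theorem 2]) *A monotone real circuit that outputs $1$ on all graphs with a $\kappa$-clique and $0$ on all $(\kappa-1)$-colorable graphs has $2^{\Omega((\nu/\log\nu)^{1/3})}$ gates.*

We build a circuit gate by gate. A separable function $\ell$ is *represented* if some gate $f$ satisfies $\ell(a,b)\ge f(v)-f(u)$ on $\mathcal W$. The inputs represent the functions $v_e-u_e$. A separable function that is bounded below by a nonnegative combination of $n$ represented functions can be represented with $n$ more gates. The next lemma is the interpolation step of [14].

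**Lemma 5** *Let $\ell'$ and $\ell''$ be represented, and let $\ell$ be separable. If $\ell\ge0$ wherever $\ell',\ell''\ge0$, then one more gate represents $\ell$.*

*Proof* Write $\ell=\beta(b)-\alpha(a)$, and let $f',f''$ represent $\ell',\ell''$. For a graph $o$, define
$$f(o)=\max\{\alpha(a):a=(q,u)\in\mathcal A,\ f'(u)\le f'(o),\ f''(u)\le f''(o)\}.$$
An empty maximum is taken to be a constant below all values of $\alpha$ and $\beta$. Then $f$ is a nondecreasing function of $f'$ and $f''$, and $f(u)\ge\alpha(a)$.

Any $a$ that enters the maximum for $o=v$ satisfies $\ell'(a,b)\ge0$ and $\ell''(a,b)\ge0$, hence $\alpha(a)\le\beta(b)$. Thus $f(v)\le\beta(b)$. □

The lists of Proposition 3 are too long for Lemma 5, so we exploit their small dimension. Consider binary decision trees whose nodes test whether a separable function is negative, and whose leaves carry represented functions. A subset of $\mathcal W$ has *depth* at most $d$ if some such tree of depth at most $d$ leads each of its points to a function that is negative at that point.

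**Lemma 6** *If $F$ represented functions span a space of dimension at most $D$, then the set where at least one of them is negative has depth at most $4^D\log_2(2F)$.*

*Proof* By evaluating a basis of the span, it suffices to find the signs of $F$ linear forms at an unknown $\xi\in\mathbb R^D$, using linear tests. We use the search of Dobkin and Lipton [12].

Each form involving $\xi_D$ compares $\xi_D$ with a linear function of $\xi_1,\dots,\xi_{D-1}$. We first find, recursively, the signs of the differences of these functions and of the forms not involving $\xi_D$. These are at most $F^2$ forms in $D-1$ variables. The thresholds for $\xi_D$ are now sorted, and a binary search finishes with at most $2\log_2(2F)$ tests. The bound follows by induction on $D$. □

The next lemma combines the decomposition of a comparison into equalities [18] with the lifting of derivations from faces, as in [15]. It plays the role of the binary search in [17]. Let $L=O(\nu^2)$ be an integer with $2^L\ge2(|\mathcal A|+|\mathcal B|)$.

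**Lemma 7** *If $\ell$ is separable and $\{\ell<0\}$ has depth at most $d$, then $(7L)^{d+1}$ more gates suffice to represent $\ell$.*

*Proof* A *comparison* is a nowhere vanishing function $\Delta=\xi-\xi'$, where $\xi$ and $\xi'$ take values in $\{0,\dots,2^L-1\}$, one depending only on $a$ and the other only on $b$. Every separable function $\beta(b)-\alpha(a)$ is negative at the same points as some comparison. To see this, rank the values of $\alpha$ and $\beta$ together, starting from $0$. Then replace $\alpha$ by twice its rank, and $\beta$ by twice its rank plus one.

We prove two statements for every integer-valued represented function $E$.

- $(\mathrm A_d)$ If $\{E=0\}$ has depth at most $d$, then $(7L)^d$ more gates represent $E-1$.
- $(\mathrm B_d)$ If $\Delta$ is a comparison and $\{E=0,\ \Delta<0\}$ has depth at most $d$, then $3L(7L)^d$ more gates represent $2^{L+1}E+\Delta$.

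Statement $(\mathrm A_0)$ is Lemma 5, applied to $E$ and the function at the only leaf.

$(\mathrm A_d)\Rightarrow(\mathrm B_d)$. For $0\le i\le L$, let
$$\Delta_i=\lfloor\xi/2^{L-i}\rfloor-\lfloor\xi'/2^{L-i}\rfloor,\qquad\Psi_i=2^{L+1}E+\Delta_i .$$
We have $\Delta_0=0$, $\Delta_L=\Delta$, $|\Delta_i|<2^L$ and $\Delta_i\ge2\Delta_{i-1}-1$. One gate represents $\Psi_0$.

If $\Psi_{i-1}\ge0$, then either $E\ge1$, or $E=0$ and $\Delta_{i-1}\ge0$. In both cases $\Psi_i+1\ge0$. So once $\Psi_{i-1}$ is represented, one more gate represents $\Psi_i+1$. This function vanishes only where $E=0$ and $\Delta_i=-1$, and there $\Delta<0$. By $(\mathrm A_d)$, we can represent $\Psi_i$. Reaching $\Psi_L$ takes at most $1+L(1+(7L)^d)\le3L(7L)^d$ gates.

$(\mathrm B_d)\Rightarrow(\mathrm A_{d+1})$. Let $\Delta$ be a comparison for the test at the root. Applying $(\mathrm B_d)$ to the two subtrees represents both $2^{L+1}E+\Delta$ and $2^{L+1}E-\Delta$. Where both are nonnegative, $E\ge1$, because $\Delta\neq0$. Lemma 5 completes the step.

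Finally, represent $E=0$ by a constant gate, apply $(\mathrm B_d)$ to a comparison for $\ell$, and use Lemma 5 once more. □

*Proof of Theorem 1* Only (b) remains. We represent $\ell_1,\dots,\ell_S$ in order. At step $j$, the list of Proposition 3 is represented with at most $F(N+S)$ gates. By Lemma 6, the set $\{\ell_j<0\}$ then has depth at most
$$d=4^{3K^2}\lceil\log_2(2F)\rceil=O(\nu^{1/4}).$$
Lemma 7 represents $\ell_j$ with $(7L)^{d+1}$ more gates. The whole construction uses $2^{O(\nu^{1/4}\log\nu)}$ gates.

Suppose that the final LP value $p$ exceeds $p_k+2^{-\nu}$. Let $g$ be the objective function minus $p$. By duality, $g$ is, modulo the rows, a nonnegative combination of bounds and cuts. By Lemma 4, $N+S$ more gates yield a gate $f$ that represents $g[S]$. But on all of $\mathcal W$,
$$g[S]\le p_k+KS\delta-p<0,$$
since $KS\delta\le2^{-\nu}$.

Hence $f(u)>f(v)$ for every graph $u$ with a $\kappa$-clique and every $(\kappa-1)$-colorable graph $v$. One threshold gate now gives a circuit that contradicts Proposition 4 for large $\nu$. □

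## 7 Cuts with a tolerance

We turn to Theorem 2. Let $P$ be the LP relaxation, and fix one of the two families of cuts in the statement.

**Definition 2** A convex set $C\subseteq P$ has *cost* at most $c$ if the following holds. Let $P'$ be obtained from $P$ by adding inequalities, let $h$ be affine, and let $H\ge0$. If $h\le H$ on $P'$ and $P'\cap\{h>0\}\subseteq C$, then some sequence of at most $c$ cuts for $P'$ makes $h\le H/2$ valid.

**Lemma 8** *A convex subset of $P$ that lies in an open split set has cost at most $1$ for both families. For one-row cuts, the same holds for any strip $\{|\pi(z)|<1\}$, with $\pi$ affine, that contains no integer point of the box.*

*Proof* The inequality $h\le0$ holds on $P'$ on both sides of the strip. In the first case it is thus a split cut.

For one-row cuts we argue as in [20]. Assume $P'\ne\emptyset$, and write its rows as $E=0$. Since $h$ is bounded above on $P'$, duality gives multipliers $\mu^\pm$ such that $h+(\mu^\pm)^TE\le0$ at all points that satisfy the bounds and $\pm\pi(z)\ge1$. Then $h+(\mu^+)^TE\le0$ is valid for the model with the single row $(\mu^+-\mu^-)^TE=0$. It coincides with $h\le0$ on $P'$. Split sets are special cases of such strips. □

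The next lemma lets us enumerate the values of an integer linear form using cuts alone. A potential that decreases under repeated split cuts also appears in the work of Bhardwaj and Narayanan [3] on split rank. Here we count individual cuts.

**Lemma 9** *Let $\pi$ be an integer vector such that, on $P$, $\pi^Tz$ lies in an interval of length $\Lambda\ge1$. Let $0<\rho\le1$ and $c\ge1$. If $C\cap\{|\pi^Tz-i|<\rho\}$ has cost at most $c$ for every integer $i$, then $C$ has cost at most $256(\Lambda/\rho)^3c$.*

*Proof* Rescale $\pi^Tz$ to $\xi\in[0,1]$, and let $r=\rho/(2\Lambda)$. A slab $\{|\xi-\xi_0|<r\}$ lies either in an open split set or in one of the slabs of the hypothesis. Its intersection with $C$ thus has cost at most $c$.

Let $\Phi=2-\xi^2\in[1,2]$. We maintain $h\le\delta\Phi$ on the current relaxation, starting with $\delta=H$. Choose at most $4/r$ grid points so that every $\xi\in[0,1]$ is within $r/4$ of one of them. For a grid point $\xi_0$, the function
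$$h'=h-\delta\big(\Phi+(\xi-\xi_0)^2-r^2\big)$$
is affine, and it is at most $\delta r^2$. Where it is positive, we have both $h>0$ and $|\xi-\xi_0|<r$. So $c$ cuts make $h'\le\delta r^2/2$ valid.

After treating all grid points and using the nearest one, we obtain
$$h\le\delta\big(\Phi-7r^2/16\big)\le(1-r^2/5)\,\delta\,\Phi .$$
After $\lceil7/r^2\rceil$ such sweeps, $\delta\le H/4$, and so $h\le H/2$. We have used at most $32c/r^3$ cuts. □

*Proof of Theorem 2* Let $C$ be the set of points of $P$ that violate the cut by more than $\tau\|\alpha\|_\infty$. It suffices to bound the cost of $C$. We can then apply Definition 2 $j$ times to the violation minus $\tau\|\alpha\|_\infty$.

Form a matrix $\bar M$ with $k+1$ rows from $\alpha$ and the $z$-coefficients of the $k$ rows, scaling each nonzero row to maximum norm $1$. Let $s=\lceil2R/\tau\rceil$, and round $s\bar M$ to a nearest integer matrix $M$. Each row of $M$, restricted to any set of columns, varies by at most $\Lambda=sR$ over the box. We claim that
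$$\|M(z-z')\|_\infty\ge1\quad\text{for every point of }C\text{ and every integer }z'\text{ in the box}.\tag{7}$$
Otherwise $\|\bar M(z-z')\|_\infty\le(1+R/2)/s\le\tau$. Replacing $z$ by $z'$ then satisfies the $k$ rows within the tolerance, so the new point satisfies the cut. The original point violates it by at most $\tau\|\alpha\|_\infty$, a contradiction.

Applying Lemma 9 to each row of $M$ reduces the task to the nonempty cells $C\cap\{\|Mz-\xi\|_\infty<\rho\}$, with $\xi\in\mathbb Z^{k+1}$. For such a cell, (7) shows that $\xi\ne Mz'$ for every integer $z'$ in the box.

(a) Take $Z=\Lambda+2$ and $\rho=Z^{-k-1}$, and let
$$\pi(z)=\sum_{i=1}^{k+1}Z^{i-1}(Mz-\xi)_i .$$
At an integer point of the box, the entries of $Mz-\xi$ are integers of absolute value less than $Z$, not all zero. So $\pi$ is a nonzero integer there, whereas $|\pi|<1$ on the cell. By Lemma 8, the cell has cost at most $1$. Hence $C$ has cost $(R/\tau)^{O(k^2)}$.

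(b) Take $\rho=1/(\lceil\log_2n\rceil+1)$. After $i$ steps, we maintain a set $I$ of at most $\lceil n/2^i\rceil$ columns and an integer vector $\xi$ with two properties. First, $\|M_Iz_I-\xi\|_\infty<(i+1)\rho$ on the current cell. Second, $\xi$ is not attained by $M_Iz'_I$ at any integer $z'$ in the box.

To make a step, divide $I$ into halves $I'$ and $I''$. Apply Lemma 9 to the rows of $M_{I'}$, so that $M_{I'}z_{I'}$ is within $\rho$ of an integer vector $\xi'$. Then $M_{I''}z_{I''}$ is within $(i+2)\rho$ of $\xi-\xi'$. At least one of these two vectors is unattainable for its half, and we continue with that half.

When $I$ is a single column, its variable takes no integer value on the cell, since such a value would attain $\xi$. The cell is convex, so it lies in an open split set and has cost at most $1$. The applications of Lemma 9 are nested to depth $O(k\log n)$, and each multiplies the cost by $(R/\tau)^{O(1)}$. □

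## 8 Summary

No fixed number of rows captures the strength of multi-row cuts. For every fixed $k$, one cut from $k+1$ rows can close a gap that weakly exponentially many fully strengthened $k$-row cuts leave almost untouched. Intersection cuts and other lattice cuts of any fixed dimension do not help. Over a fixed range of $k$, the gap closed can follow any nondecreasing curve, so a plateau for small $k$ gives no general guarantee about larger $k$.

This advantage requires large numbers or high precision. For fixed $k$, polynomial ranges and an inverse-polynomial tolerance, one-row cuts approximate a $k$-row cut at polynomial cost, and split cuts do so at quasi-polynomial cost. This is consistent with the tailing off observed in [19], although those experiments use only rank-one cuts.

Our lower bound concerns cutting planes alone. It does not cover branching, or the use of an incumbent solution to cut off feasible points. It also uses integer variables with exponentially large ranges, and we do not know whether Theorem 1 holds for mixed 0–1 problems.
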